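# Anomalous Evolutionary Dynamics of Information Diffusion over Scale-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphical evolutionary game models of information diffusion suggest that, under weak selection, large networks and the standard update rules all produce one adoption curve. We show that this fails on scale-free networks. We study two-strategy games with positive accumulated payoffs and death-birth updating, on uncorrelated networks with minimum degree at least three and degree exponent $2<\tau\le3$. The network size tends to infinity first, and then the selection intensity $\alpha$ tends to zero.

For $5/2<\tau<3$ and payoffs within a factor of three of each other, adoption runs on the time scale $\alpha^{-(\tau-2)}$ and obeys an equation determined by a single hub. For pure power laws with $\tau$ close enough to $5/2$, this equation selects the strategy that earns more against itself, so cooperation takes over even in a prisoner's dilemma. For $2<\tau<5/2$ and payoffs under which forwarding is superior, the time scale is $\alpha^{-(\tau-2)^2/(3-\tau)}$ and the curve is an exponential with an explicit rate. We also treat $\tau=3$ and $\tau=5/2$, which carry logarithmic corrections. Under birth-death updating with bounded mean degree, the expected adoption level does not move on any of these time scales.

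## I. Introduction

Audiences in online social networks are very unequal. Most users reach a few others, while a small number of hubs reach millions. Anyone who wants to promote a message, or to contain one, needs to know how fast it spreads through such a network and what shape its adoption curve takes.

Jiang, Chen and Liu [1] model forwarding as an evolutionary game in which a user's fitness grows with the payoff accumulated from all neighbors. Using pair approximation, they obtain a cubic equation for the fraction of forwarders. They argue that the standard update rules agree on uniform networks of large degree, and that birth-death updating on large scale-free networks reproduces the complete-network equation. They then fit this common equation to Twitter data. This raises the question of what the model actually does on a network with a heavy-tailed degree distribution.

Earlier work on this question is of two kinds. The first uses approximation or simulation. The replicator equation on regular graphs is due to Ohtsuki and Nowak [2], and Morita [3] extended pair approximation to fluctuating degrees. For scale-free networks the evidence is mixed. Santos and Pacheco [4] observed, under a different imitation rule, that hubs surrounded by their own kind strongly promote cooperation. Konno's approximation [5] predicts that cooperation is not favored when $2<\tau\le3$.

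The second kind is rigorous. Cox, Durrett and Perkins [6] and Durrett [7] treat lattice games as perturbations of the voter model. The closest result to ours is that of Y.-T. Chen [8], who proves a replicator limit for death-birth updating with averaged payoffs when the stationary distribution of the random walk is comparable to the uniform one. Allen et al. [9] compute fixation probabilities on any fixed graph to first order in the selection intensity $\alpha$.

These rigorous results need every fitness to be close to one. With accumulated payoffs, that fails at users of degree $1/\alpha$ or more, and a large scale-free network has such users for every fixed $\alpha>0$. We show that high-degree users set the speed of diffusion and can change its form. Under death-birth updating we obtain the following limits.

| Exponent | Rate of diffusion | Limit equation | Payoff assumption |
|---|---|---|---|
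| $\tau=3$ | $\alpha\log(1/\alpha)$ | cubic | ratio at most 3 |
| $5/2<\tau<3$ | $\alpha^{\tau-2}$ | integral over hub sizes | ratio at most 3 |
| $\tau=5/2$ | $\alpha^{1/2}\log(1/\alpha)$ | $\dot x=c_*(1-x)$ | forwarding superior |
| $2<\tau<5/2$ | $\alpha^{(\tau-2)^2/(3-\tau)}$ | $\dot x=c_*(1-x)$ | forwarding superior |

Throughout, the networks are uncorrelated with minimum degree at least three, and their size tends to infinity before $\alpha\to0$.

The exponent $5/2$ also marks a change of behavior for the contact process [10] and for majority dynamics [11]. Our proofs borrow ancestral lineages from the theory of voter model perturbations [6], and the hierarchy of ever larger hubs from the study of distances in power-law graphs [12]. The new steps are a treatment of a single hub that is uniform in its fitness, and a proof that the hierarchy adopts superior information on its own.

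Section II formulates the model. Sections III and IV treat the two sides of $\tau=5/2$, Section V compares the update rules, and Section VI concludes. Proofs are in the appendices.

## II. Graphical Evolutionary Game Formulation

### A. Scale-Free Networks

Let $D\ge3$ be an integer random variable with $P(D=k)\sim\text{const}\cdot k^{-\tau}$, where $2<\tau\le3$. Put $\beta=\tau-2$. The degree $D^*$ at the end of an edge has law
$$P(D^*=k)=\frac{kP(D=k)}{ED}\sim b\beta k^{-1-\beta},\tag{1}$$
which defines $b>0$.

A *branch* $B$ is an ordered Galton–Watson tree with offspring law $D^*-1$. We write $P_B,E_B$ for its law and expectation, $y$ for its root, $|v|$ for the depth of a vertex $v$, and $k_v\ge2$ for the number of children of $v$.

The networks have $N$ users, none of them isolated. We assume that they converge locally in probability to the tree obtained by joining a root to $D$ independent branches. The configuration model with i.i.d. degrees distributed as $D$ is the basic example [13]. As in [1, Sec. IV], there are no degree correlations.

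### B. Strategies, Payoff and Update Rule

User $z$ has strategy $s_z=1$ (forward) or $s_z=0$ (do not forward). Strategy $i$ earns $u_{ij}\in(0,1)$ against strategy $j$. Let $u_-$ and $u_+$ be the smallest and largest entries. The matrices of [1] have $u_{10}=u_{01}$, which we do not require.

Let $d_z$ be the degree of $z$ and $\phi_z$ the fraction of its neighbors that forward. Put $\bar u(s,\phi)=u_{s1}\phi+u_{s0}(1-\phi)$. As in [1], fitness is $1-\alpha$ plus $\alpha$ times the accumulated payoff. After division by $1-\alpha$, it equals
$$f_z=1+\delta\,d_z\,\bar u(s_z,\phi_z),\qquad \delta=\frac{\alpha}{1-\alpha}.$$

Under the death-birth (DB) rule, each user $v$ updates at rate one and copies a neighbor chosen in proportion to fitness. The new strategy is therefore $1$ with probability
$$\pi_v=\frac1{F_v}\sum_{z\sim v}f_zs_z,\qquad F_v=\sum_{z\sim v}f_z .$$

We say that forwarding is *superior* if
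$$u_{11}>u_{10}\ge\max(u_{01},u_{00}).\tag{2}$$
This includes the payoff matrix of Case 1 in [1]. Case 4 follows by interchanging the strategies.

### C. Population Dynamics

Given the network, the initial strategies are independent. A user of degree at most $1/\alpha$ forwards with probability $x_0\in[0,1]$, and any other user forwards with probability $h_0\in(0,1]$. Uniform seeding is the case $h_0=x_0$. When $x_0=0$, only hubs are seeded.

Let $X_N(t)$ be the fraction of forwarders at time $t$. We say that the diffusion has *rate* $\lambda=\lambda(\alpha)$ and *limit curve* $x(\cdot)$ if, for all $T,\eta>0$,
$$\lim_{\alpha\to0}\ \limsup_{N\to\infty}\ P\Big(\sup_{t\le T}|X_N(t/\lambda)-x(t)|>\eta\Big)=0 .$$

## III. Diffusion Dynamics over Networks with $5/2<\tau\le3$

### A. Influence Dynamics of a Hub

We first define a process that describes a user of degree about $K/\delta$ in a network whose adoption level is $x$. Fix $K\ge0$ and $x\in[0,1]$. Let $\mathcal M_x$ be the set of measurable functions $(B,v)\mapsto m_v\in[0,1]$ with $|m_v-x|\le2^{-|v|}$. The value $m_v$ represents the frequency of forwarding at position $v$ among those branches of the hub that look like $B$.

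The *hub process* has states $(s,m)\in\{0,1\}\times\mathcal M_x$. Let $\psi$ be the mean of $m$ over the children of $y$, and put
$$\phi=E_B\,m_y,\qquad f=1+K\bar u(s,\phi),\qquad g=\frac{k_y}{k_y+f}.$$
The function $m$ evolves by
$$\dot m_y=(1-g)s+g\psi-m_y,\qquad \dot m_v=\frac1{k_v+1}\sum_{w\sim v}m_w-m_v\quad(v\ne y).\tag{3}$$
At rate one, $s$ is replaced by a Bernoulli$(\phi)$ variable.

The system (3) is Lipschitz in the supremum norm. It preserves $\mathcal M_x$ because $2^{-|v|}$ is superharmonic away from $y$. Define
$$G=E_B[g(s-\psi)],\qquad \varepsilon_K=E_B\frac{k_y}{k_y+1+Ku_-}.$$
Then
$$\dot\phi=s-\phi-G,\qquad 0\le(2s-1)G\le\varepsilon_K.\tag{4}$$

***Lemma 1:*** Suppose $u_+\le3u_-$. Let $\chi(s,\phi)$ be $1$-Lipschitz in $\phi$, with $|\chi|\le1$. There are numbers $\langle\chi G\rangle_{K,x}$ such that, for every initial state and every $T>0$,
$$\Big|\int_0^TE[\chi G]\,dt-T\langle\chi G\rangle_{K,x}\Big|\le C,$$
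and
$$|\langle\chi G\rangle_{K,x}-\langle\chi G\rangle_{K,x'}|\le C\varepsilon_K|x-x'|.$$
The constant $C$ is absolute. The averages vanish at $x=0$ and $x=1$.

*Proof:* See Appendix B.

We write $j_K(x)=\langle\bar uG\rangle_{K,x}$.

### B. Population Dynamics

***Theorem 1:*** Let $5/2<\tau\le3$ and $u_+\le3u_-$. Under the DB rule, the diffusion has rate $\lambda$ and its limit curve solves $\dot x=R(x)$, $x(0)=x_0$, where
$$\begin{aligned}
&\lambda=\alpha^{\tau-2},&&R(x)=b\beta\int_0^\infty j_K(x)K^{-\beta}\,dK&&(\tau<3),\\
&\lambda=\alpha\log(1/\alpha),&&R(x)=b\,j_0(x)&&(\tau=3).
\end{aligned}$$
The function $R$ is Lipschitz, and $R(0)=R(1)=0$. For $\tau=3$ it is a polynomial of degree at most three. If forwarding is superior, then $R>0$ on $(0,1)$.

*Proof:* See Appendix C.

**Remarks:** All four payoff matrices simulated in [1] satisfy $u_+\le3u_-$. At $\tau=3$, the exponent used there for Barabási–Albert networks, the cubic form survives but runs faster by a logarithmic factor. For $\tau<3$, the drift comes entirely from users of degree comparable to $1/\alpha$, for whom selection is not weak.

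### C. Exponents Close to $5/2$

Although $R$ is not in closed form, its sign can be found near the critical exponent.

***Theorem 2:*** Let $P(D=k)\propto k^{-\tau}$ for $k\ge k_0$, where $k_0\ge3$ and $5/2<\tau\le11/4$. Suppose $u_+\le3u_-$. There is a constant $C_0$, depending only on $k_0$, such that if
$$|u_{11}-u_{00}|>C_0\,(\tau-5/2)\,(u_+-u_-),$$
then $R$ has the sign of $u_{11}-u_{00}$ throughout $(0,1)$. From every $x_0\in(0,1)$, the limit curve then tends to $1$ if $u_{11}>u_{00}$, and to $0$ if $u_{11}<u_{00}$.

*Proof:* See Appendix D.

**Remarks:** In this regime the off-diagonal payoffs do not affect the winner. Cases 2 and 3 of [1], which have stable mixed states on the complete network, have none here.

Now consider a donation game with benefit-to-cost ratio $r>1$, shifted and scaled so that its payoffs lie in $(0,1)$ and $u_+\le3u_-$. Cooperation takes over as soon as $(r-1)/(r+1)>C_0(\tau-5/2)$. Any ratio above one therefore suffices when $\tau$ is close enough to $5/2$. This proves a version of the effect observed in [4], and points the opposite way to the prediction of [5].

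## IV. Diffusion Dynamics over Networks with $2<\tau\le5/2$

The neighbors of a user of degree $d$ have total degree of order $d^{1/\beta}$. Payoffs therefore govern that user's choices once $\delta d^{1/\beta}\gtrsim d$, that is, once $d\gtrsim\delta^{-\gamma}$, where
$$\gamma=\frac{\beta}{1-\beta}.$$
When $\tau\le5/2$ we have $\gamma\le1$. Users of degree much larger than $1/\delta$ then copy still larger users, and hardly listen to the rest of the network.

To state the result, attach an extra vertex to the root $y$ of a branch. Let $q$ be the probability, averaged over the branch, that simple random walk from $y$ never visits this vertex. Since every $k_v\ge2$, we have $q\ge1/2$.

***Theorem 3:*** Let $2<\tau\le5/2$ and suppose that forwarding is superior. Under the DB rule, the diffusion has rate $\lambda$ and limit curve
$$x(t)=1-(1-x_0)e^{-c_*t}.$$
For $\tau<5/2$,
$$\lambda=\alpha^{(\tau-2)^2/(3-\tau)},\qquad c_*=qb\,\Gamma(1-\gamma)\Gamma(1+\beta\gamma)\Big[b\,\Gamma(1-\beta)\Big(\frac{u_{11}}q\Big)^{\beta}\Big]^{\gamma}.$$
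For $\tau=5/2$,
$$\lambda=\alpha^{1/2}\log(1/\alpha),\qquad c_*=\frac\pi4\,b^2\sqrt{q\,u_{11}} .$$

*Proof:* See Appendix E.

**Remarks:** No bound on $u_+/u_-$ is needed. The curve is steepest at time zero, and it depends on the payoffs only through $u_{11}$. In the language of Bass [14] it is a curve of pure external influence, although the model contains only imitation between neighbors.

The theorem includes $x_0=0$, so seeding only the hubs produces the full curve. Under the assumptions of Theorem 1, the same seeding gives the limit curve $x\equiv0$.

## V. Comparison with the Birth-Death Rule

Under the birth-death (BD) rule, $z$ reproduces at rate $f_z/\bar f$, where $\bar f$ is the mean fitness. It passes its strategy to a uniformly chosen neighbor. As under the DB rule, updates occur at total rate $N$.

***Theorem 4:*** On any network with mean degree $\bar k$ and no isolated users, the BD rule satisfies
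$$|EX_N(t)-x_0|\le\big[\bar k(\alpha+\delta\bar kt)\big]^{1/2}.$$

*Proof:* See Appendix F.

**Remarks:** Every rate in Theorems 1 and 3 satisfies $\alpha/\lambda\to0$. If $\bar k$ stays bounded, the expected BD adoption level is therefore asymptotically constant on the DB time scale. The equivalence of update rules found in [1] for uniform networks does not extend to these networks.

## VI. Conclusion

We derived weak-selection limits for the death-birth forwarding game on uncorrelated scale-free networks. Accumulated payoffs make this limit singular. Hubs change the time scale, and for superior information the form of the curve changes at $\tau=5/2$.

Several cases remain open. They are payoff ratios above three when $\tau>5/2$, games with no superior strategy when $\tau\le5/2$, the imitation rule of [1], and networks with degree correlations. Our results are asymptotic and give no finite-size error bounds.

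## Appendix A: Reduction to a Tree

Below, $c$ and $C$ denote positive constants that do not depend on $\delta$. Since $\delta/\alpha\to1$, we may express $\lambda$ in terms of $\delta$.

### A. Construction and Lineages

Give each vertex a rate-one Poisson clock. A ring at $v$ carries i.i.d. *trials*. A trial consists of an independent uniform number in $[0,1]$ and one option, drawn with the following weights:

- Each neighbor $z$ has weight $1$. Such a trial always succeeds.
- Each pair $(z,w)$ with $v\sim z\sim w$ has weight $\delta$. Such a trial succeeds if its number is at most $u_{s_zs_w}$.

The vertex $v$ copies the $z$ of the first successful trial. This selects $z$ in proportion to $f_z$, as required.

A number below $u_-$ guarantees success. Each ring therefore inspects at most twice a geometric number of vertices, all within distance two. The backward exploration that determines $s_v(t)$ is dominated by a branching process with finite mean offspring, whose law does not depend on the graph. Hence the process is well defined on every locally finite graph. Moreover, $s_v(t)$ is determined by a ball of radius $r$ with probability tending to one as $r\to\infty$, uniformly over graphs.

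Local convergence now gives $X_N(t)\to\bar X_\delta(t)$ in probability, where $\bar X_\delta(t)$ is the probability that the root of the limit tree forwards. The convergence is uniform on bounded time intervals, since each ring changes $X_N$ by at most $1/N$.

Let $\mathbf P,\mathbf E$ refer to the process on the tree whose root $o$ is joined to $D^*$ independent branches. The clocks, trials and initial strategies can be generated from i.i.d. marks on the vertices. Moving the root by simple random walk is stationary and reversible for this marked tree [15]. Let $Y_r$ be the rate-one walk and $P_r$ its semigroup. We have
$$\bar X_\delta(t)=\mathbf E\Big[\frac{ED}{d_o}\,s_o(t)\Big],\qquad\text{and we put}\qquad x_\delta(t)=\mathbf E\,s_o(t).$$

Call a ring *blind* if its first trial is of the first kind. A ring at $v$ fails to be blind with probability
$$\omega_v=\frac{\delta W_v}{d_v+\delta W_v},\qquad W_v=\sum_{z\sim v}d_z .$$
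Put $\bar\omega=\mathbf E\omega_o$. Stationarity gives $\mathbf Es_o=\mathbf E\phi_o$, so
$$\dot x_\delta=\mathbf E[\pi_o-\phi_o],\qquad \pi_o-\phi_o=\sum_{z\sim o}\frac{(f_z-1)(s_z-\phi_o)}{F_o},\qquad|\pi_o-\phi_o|\le\omega_o.\tag{5}$$

The *lineage* of $(v,t)$ runs backward in time. At each blind ring of its current vertex, it moves to the copied neighbor. At the first ring that is not blind it *fails*: it jumps to a uniform neighbor and uses fresh randomness from then on. Given the tree, the lineage is a rate-one simple random walk. Until it fails, it carries the strategy $s_v(t)$.

### B. Two Estimates

For $u,a\in(0,1]$, put
$$\Lambda(u,a)=\mathbf E\frac{a\,\delta uW_o}{a\,d_o+\delta uW_o},$$
so that $\bar\omega=\Lambda(1,1)$.

***Lemma 2:*** Let $\beta'=\min(\beta,3/4)$. Then
$$\mathbf E[\omega_o\mid d_o=d]\le d\,E\min(1,\delta D^*/d)\le C\delta^{\beta'}d^{1-\beta'}.\tag{6}$$
If $\beta>1/2$, then $\bar\omega\le C\delta^{\beta'}$. If $\beta\le1/2$, then $\Lambda(u,a)/\lambda$ tends to the constant $c_*$ of Theorem 3, with $(u,a)$ in place of $(u_{11},q)$.

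*Proof:* The bound (6) follows from (1) and $\omega_o\le\sum_{z\sim o}\min(1,\delta d_z/d_o)$. For $\beta>1/2$, its right side is integrable against the law of $D^*$.

Let $\beta\le1/2$. We use a standard Abelian theorem [16]. If $Z\ge0$ and $P(Z>z)\sim bz^{-\rho}$, then as $\theta\to0$, the quantity $1-Ee^{-\theta Z}$ is asymptotic to $b\Gamma(1-\rho)\theta^\rho$ for $0<\rho<1$, and to $b\theta\log(1/\theta)$ for $\rho=1$.

With $\ell(\theta)=-\log Ee^{-\theta D^*}$, we have
$$\Lambda(u,a)=a\int_0^\infty e^{-r}\,\mathbf E\Big[1-\exp\Big(-d_o\,\ell\Big(\frac{r\delta u}{a\,d_o}\Big)\Big)\Big]dr .$$
For fixed $r$, and uniformly in $d_o$,
$$d_o\,\ell\Big(\frac{r\delta u}{a\,d_o}\Big)\sim b\Gamma(1-\beta)(r\delta u/a)^\beta\,d_o^{1-\beta}.$$
Apply the Abelian theorem again to $Z=d_o^{1-\beta}$, for which $\rho=\gamma$, and integrate in $r$. The expectation in the integrand is increasing and concave in $r$, so it is at most $\max(1,r)$ times its value at $r=1$. Dominated convergence therefore applies. ∎

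***Lemma 3:*** There is $c_0>0$ such that $\|P_rH-\mathbf EH\|_{L^2(\mathbf P)}\le e^{-c_0r}$ for every measurable function $H$ of the rooted marked tree with values in $[0,1]$.

*Proof:* By [17, Lemma 5.3], there is an absolute $h>0$ such that a configuration model with bounded degrees, all at least three, has edge Cheeger constant at least $h$ with probability tending to one.

Let $A$ be an event determined by a finite marked ball around the root. Take the configuration model with degrees $\min(D,M)$ and i.i.d. marks, and apply this bound to the set of vertices at which $A$ holds. Let $N\to\infty$ and then $M\to\infty$. For a uniform neighbor $o'$ of $o$, we obtain
$$\mathbf P(A\text{ holds at }o\text{ but not at }o')\ge h\min\{\mathbf P(A),1-\mathbf P(A)\}.$$
By approximation and stationarity, this holds for every measurable $A$. A reversible kernel with a positive Cheeger constant has a positive spectral gap [18], which proves the lemma. ∎

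### C. A Criterion for Convergence

Put $L=\log^2(1/\delta)$. Then $\bar\omega L$, $\lambda L$ and $\delta^{-3}e^{-c_0L}$ all tend to zero.

Under $\mathbf P$, the lineage of $o$ fails within time $L$ with probability at most $\bar\omega L$. For $t\ge L$, Lemma 3 therefore gives
$$|\bar X_\delta(t)-x_\delta(t-L)|\le ED\,(\bar\omega L+e^{-c_0L}),$$
while (5) gives $|x_\delta(t)-x_\delta(t-L)|\le\bar\omega L$. For $t\le L$, following the lineage to time zero shows that both $\bar X_\delta(t)$ and $x_\delta(t)$ equal $x_0+o(1)$. It is thus enough to study $x_\delta$.

Let $R$ be Lipschitz and suppose $|\dot x_\delta|\le C\lambda$. Suppose also that there are numbers $\rho_T$, tending to zero as $T\to\infty$, with the following property. For each $T$, and along every sequence $\delta\to0$ and $t=t_\delta\ge L$ with $x_\delta(t)\to x$,
$$\limsup\Big|\frac{x_\delta(t+T)-x_\delta(t)}{\lambda T}-R(x)\Big|\le\rho_T.\tag{7}$$
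By compactness, (7) then holds uniformly in $t\ge L$, with $R(x_\delta(t))$ in place of $R(x)$. Summing over windows of length $T$ gives, on bounded intervals,
$$x_\delta(t/\lambda)=x_0+\int_0^tR(x_\delta(r/\lambda))\,dr+O(t\rho_T)+o(1).$$
By Gronwall's inequality, the limit curve solves $\dot x=R(x)$. We will prove Theorems 1 and 3 by checking (7).

### D. The Branches of a Large Vertex

Define
$$G_o=\frac1{d_o}\sum_{v\sim o}\frac{d_v(s_o-\phi_v)}{F_v}.$$

***Lemma 4:*** Let $\delta,t,x$ be as in (7). Let $\nu_\delta$ be a law whose density with respect to $\mathbf P$ is at most $\delta^{-3}$ and depends only on the degrees of $o$ and its neighbors. Suppose that, in $\nu_\delta$-probability:

- $d_o\to\infty$ and $\delta d_o\to K\in[0,\infty)$;
- the empirical law of the neighbors' degrees tends to the law of $D^*$.

Then, along a subsequence, $(s_o,\phi_o,G_o)(t+\cdot)$ converges in law on $[0,T]$ to a process $(s,\phi,G)$. Here $s$ is a $\{0,1\}$-valued jump path, and $\phi,G$ come from an $\mathcal M_x$-valued solution of (3) driven by $s$.

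*Proof:* A *shape* $A$ of depth $n$ is a set of branches with prescribed offspring numbers at all depths up to $n$. Let $B_i$ be the branches at $o$, and let $v^i$ be the vertex at position $v$ in $B_i$. Given the degrees of $o$ and its neighbors, the $B_i$ are independent branches conditioned on their root degrees. The fraction of them that lie in $A$ therefore tends to $P_B(A)$. For $|v|\le n$, put
$$S_{A,v}(r)=\frac1{d_o}\sum_{i:B_i\in A}s_{v^i}(t+r).$$

*Step 1: the equations.* Let $|v|<n$. Every neighbor of $v^i$ other than $o$ has fitness $1+O_A(\delta)$, while $f_o=1+\delta d_o\bar u(s_o,\phi_o)$. Hence $S_{A,v}$ satisfies (3) integrated over $A$, up to a vanishing drift and a martingale whose conditional variance is at most $T/d_o$.

These countably many processes are tight and have Lipschitz limits. The process $s_o$ is tight because it jumps at rate at most one. Pass to a joint limit. The limits of $S_{A,v}$ are additive in $A$ and lie between $0$ and $P_B(A)$. They therefore have the form $E_B[m_v;A]$ with $0\le m_v\le1$.

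Both $\phi_o$ and $G_o$ are averages of terms bounded by one, and finitely many shapes carry nearly all the branches. So they converge jointly to $\phi$ and $G$. Given the limiting paths $s$ and $f$, the system (3) is linear with bounded coefficients. Thus $m$ agrees almost everywhere with the pointwise solution started from $m(0)$.

*Step 2: $m(0)\in\mathcal M_x$.* Fix $A$ and $v\ne y$. For each $B_i\in A$, follow the lineage of $(v^i,t)$ for time $L$. Switch it to fresh randomness also when it reaches the root of $B_i$. Let $Z_i$ be its endpoint and put $H=s(t-L)$. Given the tree and the history up to time $t-L$, the variables $H(Z_i)$ are independent, with means $P_LH(v^i)$.

The walk from $o$ is at $v^i$ at time one with probability at least $1/(C_Ad_o)$. Therefore
$$\frac1{d_o}\sum_{i:B_i\in A}|P_LH(v^i)-x_\delta(t-L)|\le C_A\,P_1\big|P_LH-x_\delta(t-L)\big|(o).$$
By Lemma 3, the $\nu_\delta$-mean of the right side is at most $C_A\delta^{-3}e^{-c_0L}\to0$. Hence $d_o^{-1}\sum_iH(Z_i)\to xP_B(A)$ in probability.

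We have $s_{v^i}(t)=H(Z_i)$ unless the lineage reaches the root of $B_i$, or fails before reaching it. The events of the first kind are conditionally independent, each with probability at most $2^{-|v|}$.

The probability of the second kind of event depends only on $B_i$, and its $P_B$-integral over $A$ is at most $C_A\bar\omega(L+1)$. To see this, note that under $\mathbf P$, deleting one branch at $o$ leaves a branch rooted at $o$. If this branch lies in $A$, the walk from $o$ is at $v$ at time one with probability at least $1/C_A$. The bound now follows from $\mathbf E\int_0^{L+1}\omega_{Y_r}dr=\bar\omega(L+1)$.

In the limit, $|E_B[m_v(0)-x;A]|\le2^{-|v|}P_B(A)$ for every shape $A$. Thus $m(0)\in\mathcal M_x$ after a change on a null set. ∎

## Appendix B: Proof of Lemma 1

Couple two hub processes with the same $K$, arbitrary initial states, and levels $x,x'$ with $\xi=|x-x'|\le1/4$. They use the same clock and the same uniform variables to resample $s$. Write $\Delta$ for differences between the copies. An *agreement period* is a maximal time interval on which $s=s'$. Let $\sigma$ be the time elapsed in the current period.

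*Step 1: contraction during agreement.* Since $u_+-u_-\le2u_-$, we have $|\Delta f|\le2\min(f,f')|\Delta\phi|$. With $\hat g=\max(g,g')$, this gives $|\Delta g|\le2\hat g(1-\hat g)|\Delta\phi|$. Therefore
$$|\Delta\dot m_y+\Delta m_y|=|\Delta(g(s-\psi))|\le\hat g|\Delta\psi|+2\hat g(1-\hat g)|\Delta\phi|.\tag{8}$$

Regard $\hat g$ as a given function of time and of the branch. Together with (3) for $v\ne y$, (8) is then a linear differential inequality for $|\Delta m|$ to which the comparison principle applies. Put
$$M(\sigma)=4\xi+2e^{-\sigma/25},\qquad z_v=\xi+0.7^{|v|}M(\sigma).$$
We check that $z$ is a supersolution.

- At $\sigma=0$, we have $|\Delta m_v|\le\xi+2\cdot2^{-|v|}\le z_v$.
- At every vertex, $\dot z_v+z_v\ge\xi+0.96\cdot0.7^{|v|}M$.
- For $v\ne y$, the mean of $z$ over the neighbors of $v$ is at most $\xi+0.95\cdot0.7^{|v|}M$, since $k_v\ge2$.
- At $y$, the right side of (8) evaluated at $z$ is
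$$\hat g(3-2\hat g)\xi+\hat g(2.7-2\hat g)M\le\tfrac98\xi+0.92M\le\xi+0.96M .$$

It follows from this and (8) that
$$\sup|\Delta m|\le5\xi+2e^{-\sigma/25},\qquad|\Delta G|\le3\varepsilon_K(5\xi+2e^{-\sigma/25}).\tag{9}$$
Integrating $\Delta\dot\phi=-\Delta\phi-\Delta G$ now gives
$$|\Delta\phi|\le15\varepsilon_K\xi+8e^{-\sigma/25}.\tag{10}$$

*Step 2: return to agreement.* Put $g_-=k_y/(k_y+1+Ku_+)$, so that $E_Bg_-\ge\varepsilon_K/3$. Let $e_v=1-\Delta m_v\ge0$. Whatever $s$ and $s'$ are,
$$\dot e_y+e_y\ge g(1-\psi)+g'\psi'\ge g_-(1-\Delta\psi).$$
For $v\ne y$, the quantity $\dot e_v+e_v$ is at least $2/3$ of the mean of $e$ over the children of $v$. At depth three, $e_v\ge1-\xi-1/4\ge1/2$. Three integrations give $e_y(t)\ge cg_-$ for $t\ge1$. By symmetry between the copies,
$$1-|\Delta\phi(t)|\ge c\,\varepsilon_K\qquad(t\ge1).\tag{11}$$

*Step 3: counting periods.* Let $n<\infty$ be the expected number of agreement periods that begin in $[0,T]$. A period ends at rate $|\Delta\phi|$. Split this rate into two causes, bounded by the two terms of (10).

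The first cause ends at most $15\varepsilon_K\xi T$ periods in $[0,T]$ on average. The second has total hazard at most $200$ in each period, so it ends a given period with probability at most $1-e^{-200}$. Hence
$$n\le1+15\varepsilon_K\xi T+(1-e^{-200})n,\qquad\text{so}\qquad n\le C(1+\varepsilon_K\xi T).$$

Disagreement ends at rate $1-|\Delta\phi|$. By (11), the expected time spent in disagreement is at most $1+n/(c\varepsilon_K)$. During that time, $|\Delta(\chi G)|\le2\varepsilon_K$. During agreement we use (9). Altogether,
$$\int_0^TE|\Delta(\chi G)|\,dt\le C(1+\varepsilon_K\xi T).\tag{12}$$

*Step 4: conclusion.* Take $\xi=0$. By the Markov property, the supremum of $\int_0^TE[\chi G]dt$ over initial states is subadditive in $T$, and the infimum is superadditive. By (12), they differ by at most $C$. They therefore have a common growth rate $\langle\chi G\rangle_{K,x}$, and $T\langle\chi G\rangle_{K,x}$ lies between them.

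Dividing (12) by $T$ gives the Lipschitz bound for $\xi\le1/4$, and hence for all $\xi$. For $x\in\{0,1\}$, the state $s=x$, $m\equiv x$ is absorbing and has $G=0$. ∎

## Appendix C: Proof of Theorem 1

### A. Convergence

Reversibility allows us to exchange $o$ and $z$ in (5). This gives
$$\dot x_\delta=\mathbf E[\delta d_o\,\bar u(s_o,\phi_o)\,G_o].$$
Take a sequence as in (7). Let $H_d$ be the average over $[t,t+T]$ of $\mathbf E[\bar u(s_o,\phi_o)G_o\mid d_o=d]$. Then
$$\frac{x_\delta(t+T)-x_\delta(t)}T=\sum_dP(D^*=d)\,\delta d\,H_d.\tag{13}$$

For $v\sim o$, we have $d_v|s_o-\phi_v|\le d_v-1$ and $F_v\ge d_v+\delta u_-d_o$. Hence $|H_d|\le\varepsilon_{\delta d}$, and the same bound holds before averaging in time. By (1), $\varepsilon_K\le C\min(1,K^{-\beta})$ for $\beta<1$, and $\varepsilon_K\le C\min(1,K^{-1/2})$ for $\beta=1$. In particular, $|\dot x_\delta|\le C\lambda$.

Suppose $d\to\infty$ and $\delta d\to K<\infty$. Lemma 4 applies to $\mathbf P(\cdot\mid d_o=d)$. By (5) and (6), the conditional mean of $|\pi_o-\phi_o|$ is $O(\delta^{2\beta'-1})$, which tends to zero since $\beta>1/2$. In the limit, $s-\int(\phi-s)\,dr$ is therefore a martingale for the filtration of $(s,m)$. So $(s,m)$ is a hub process with a random initial state, and Lemma 1 gives
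$$\limsup|H_d-j_K(x)|\le\min(C/T,\,2\varepsilon_K).\tag{14}$$

Let $\beta<1$. Divide (13) by $\delta^\beta$ and write the sum as an integral over $K$, with $d=\lceil K/\delta\rceil$. The weight of $H_d$ tends to $b\beta K^{-\beta}$. The integrand is dominated by $CK^{-\beta}\min(1,K^{-\beta})$, which is integrable because $1/2<\beta<1$. The reverse Fatou lemma and (14) give (7), with
$$\rho_T=b\beta\int_0^\infty\min(C/T,\,2\varepsilon_K)K^{-\beta}\,dK\longrightarrow0 .$$

Let $\beta=1$. The weights in (13) are asymptotic to $b\delta/d$. Degrees outside the range
$$\log(1/\delta)\le d\le\frac1{\delta\log(1/\delta)}$$
contribute $O(\delta\log\log(1/\delta))=o(\lambda)$. Within this range, (14) holds uniformly with $K=0$, since it holds along every sequence of such degrees. This gives (7) with $R=bj_0$.

In both cases, Lemma 1 shows that $R$ is Lipschitz and vanishes at $0$ and $1$.

### B. The Cubic Form

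Let $K=0$. Start from $m\equiv x$, with $s(0)$ a Bernoulli$(x)$ variable. The system (3) is linear. Both $\phi$ and $s-G$ are therefore averages of $x$ and of past and present values of $s$, with deterministic weights that do not depend on $x$.

Each update of $s$ can thus be realized by copying an earlier value or by drawing a fresh Bernoulli$(x)$ variable. The law of these choices does not depend on $x$. Since $\bar uG$ has degree at most three in $(s,\phi,G)$, its expectation is a polynomial of degree at most three in $x$. The same then holds for the limit $j_0$.

### C. Positivity

By (4), the bounded process $s+\phi$ has drift $-G$. Hence $\langle G\rangle=0$, and we may define
$$J_K(x)=\langle sG\rangle_{K,x}=-\langle(1-s)G\rangle_{K,x}.$$

Start from $m\equiv x$. The comparison principle gives
$$x(1-2^{-|v|})\le m_v\le x+(1-x)2^{-|v|},$$
so $x/2\le\psi\le(1+x)/2$. Since $E_Bg_-\ge\varepsilon_K/3$, we obtain $|G|\ge\varepsilon_K\min(x,1-x)/6$ and $\phi\ge\varepsilon_Kx/6$ at all times. Combining the first of these bounds with Lemma 1 yields
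$$\tfrac1{12}\,\varepsilon_K\min(x,1-x)\le J_K(x)\le C\varepsilon_K\min(x,1-x).\tag{15}$$

Under (2), both $\bar u-u_{10}$ and $G$ are nonpositive when $s=0$. For $0<x<1$, it follows that
$$j_K(x)=\langle(\bar u-u_{10})G\rangle\ge(u_{11}-u_{10})\langle s\phi G\rangle\ge(u_{11}-u_{10})\frac{\varepsilon_Kx}6J_K(x)>0 .$$
Hence $R>0$ on $(0,1)$. ∎

## Appendix D: Proof of Theorem 2

The variable $s$ flips at rate $|s-\phi|$. By (4), the bounded process $(s+\phi)^2$ therefore has drift
$$|s-\phi|-2(s+\phi)G .$$
The long-run average of $E|s-\phi|$ thus equals $2\langle(s+\phi)G\rangle$. This is at most $4J_K$, because $G\le0$ when $s=0$.

Next, $|\bar u(s,\phi)-u_{ss}|\le(u_+-u_-)|s-\phi|$ and $|G|\le\varepsilon_K$. Also $\langle u_{ss}G\rangle=(u_{11}-u_{00})J_K$. Hence
$$|j_K-(u_{11}-u_{00})J_K|\le4(u_+-u_-)\,\varepsilon_KJ_K .$$

Put $I_i=\int_0^\infty\varepsilon_K^{\,i}K^{-\beta}dK$ for $i=1,2$. By (15),
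$$\operatorname{sgn}(u_{11}-u_{00})\,R(x)\ge b\beta\min(x,1-x)\Big[\tfrac1{12}|u_{11}-u_{00}|\,I_1-C(u_+-u_-)\,I_2\Big].$$

For the pure power law, $\varepsilon_K$ is comparable to $\min(1,(Ku_-)^{-\beta})$. The comparison is uniform for $1/2\le\beta\le3/4$, with constants that depend only on $k_0$. The substitution $K\mapsto Ku_-$ does not change the ratio $I_2/I_1$. After it, $I_1\ge c/(2\beta-1)$ and $I_2\le C$. Thus $I_2/I_1\le C(\tau-5/2)$, which proves the theorem. ∎

## Appendix E: Proof of Theorem 3

### A. The Largest Users Adopt in Bounded Time

***Lemma 5:*** Let $\beta\le1/2$ and assume (2). For every $\eta>0$ there are $M$ and $t_0$ such that the following holds for all small $\delta$. Conditionally on the degrees of $o$ and its neighbors, every neighbor $z$ with $d_z\ge\max(M/\delta,d_o)$ satisfies
$$\mathbf E\,s_z(t)\ge1-\eta,\qquad\mathbf E\,\phi_z(t)\ge1-\eta\qquad(t\ge t_0).$$

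*Proof:* Attach to each ring at $v$ a uniform mark $V$ such that the new strategy is $\mathbf 1\{V\le\pi_v\}$. To do this, draw $V$ uniformly from $[0,\pi_v]$ or from $(\pi_v,1]$, according to the outcome of the ring. The marked clocks have deterministic compensators and no common jumps. Given the tree, they are therefore independent Poisson processes, independent of the initial strategies.

Orient the tree away from $o$, and fix a small $\epsilon>0$. For vertices $z\ne o$ with $d_z\ge M/\delta$, we construct a process $\zeta_z$ that depends only on the subtree of $z$ and that will bound $s_z$ from below.

*Step 1: large children.* Let $W$ be the total degree of the children of $z$, and let $z_1,\dots,z_n$ be its $n$ children of largest degree, in decreasing order. If $d_{z_n}\ge d_z$, put $w_i=d_{z_i}/W$. Otherwise put all $w_i=0$. Let
$$\varrho=\min\Big(1,\ \frac{d_z}{\delta u_{10}W}+\frac{d_z}W\Big).$$

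As $d_z\to\infty$, the ratio $W/d_z^{1/\beta}$ converges in law to a positive stable variable. The ranked degrees, divided by $W$, converge in law to a sequence of positive numbers with sum one [19]. Since $1/\beta\ge2$, we can choose $n\ge2$ and then $M\ge2$ such that, given any value $d_z\ge M/\delta$,
$$\mathbf E[w_1w_2]\ge c_1,\qquad\mathbf E\Big[1-\sum_iw_i+\varrho\Big]\le\epsilon.\tag{16}$$
Here $c_1>0$ does not depend on $\epsilon$.

*Step 2: followers.* For a child $v$ of $z$, put
$$p_v=\frac{\delta u_-d_z}{\delta u_-d_z+\sum_{w\text{ child of }v}(1+\delta d_w)} .$$
Then $\pi_v\ge p_vs_z$. Say that $v$ *follows* $z$ at time $t\ge1$ if it rings in $(t-1,t]$ and the last such ring has $V\le p_v$. Given $d_z$, these events are i.i.d. over the children.

For $M$ large and $\delta$ small, $\mathbf Ep_v\ge1-\epsilon$. Each child then follows with probability greater than $1/2$. By Chebyshev's inequality, at least $d_z/4$ children follow with probability at least $1-\epsilon$.

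*Step 3: the lower process.* Put $\kappa=(u_{11}-u_{10})/(4u_{10})$ and $\kappa'=\kappa/(1+\kappa)$. Let $\zeta_z(0)=s_z(0)$. Let $\mu_z(t)$ be the indicator that all of the following hold:

- $t\ge1$ and $\zeta_z(t-1)=1$;
- $z$ does not ring in $(t-1,t]$;
- at least $d_z/4$ children follow $z$ at time $t$.

At a ring of $z$ with mark $V$, set $\zeta_z=1$ if
$$V\le\sum_iw_i\zeta_{z_i}+\kappa'w_1w_2\,\mu_{z_1}(1-\zeta_{z_2})-\varrho,\tag{17}$$
and set $\zeta_z=0$ otherwise. Each ring consults at most $n+1$ earlier values of $\zeta$, so the recursion terminates almost surely.

We claim that $\zeta_z\le s_z$ whenever $d_z$ is at least the degree of the parent of $z$. We argue by induction along the recursion. The case in which all $w_i$ vanish is trivial, so assume that they do not.

If $\mu_{z_1}=1$, then $s_{z_1}=1$ and $\phi_{z_1}\ge1/4$. Put $Z=\sum_iw_i\zeta_{z_i}$ and measure fitness in units of $\delta u_{10}W$. By (2), the forwarding neighbors of $z$ have total fitness at least $Z+\kappa w_1\mu_{z_1}$. If $\varrho<1$, the other neighbors have total fitness at most $1-Z+\varrho$. In that case
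$$\pi_z\ge\frac{Z+\kappa w_1\mu_{z_1}}{1+\kappa w_1\mu_{z_1}+\varrho}\ge Z+\kappa'w_1\mu_{z_1}(1-Z)-\varrho .$$
Since $1-Z\ge w_2(1-\zeta_{z_2})$, this is at least the threshold in (17). If $\varrho=1$, that threshold is nonpositive. This proves the claim.

*Step 4: growth.* Let $a(t)$ be the infimum of $\mathbf P(\zeta_z(t)=1\mid d_z=d)$ over $d\ge M/\delta$. This function is $1$-Lipschitz on $[0,\infty)$, and $a(0)=h_0$. Put $a(t)=0$ for $t<0$. By Step 2, $\mu_z(t)$ has mean at least $e^{-1}a(t-1)-\epsilon$.

Given their degrees, the children of $z$ have independent marked subtrees. The threshold in (17) is at most one, and it is affine and nondecreasing in each $\zeta_{z_i}$ and in $\mu_{z_1}$. By (16), a ring at time $t$ therefore produces $\zeta_z=1$ with probability at least
$$a(t)+c_2\,a(t-1)(1-a(t))-2\epsilon,\qquad c_2=\kappa'c_1/e .$$
Integrate over a short time interval and take the infimum over $d$. For almost every $t$, this gives
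$$\dot a(t)\ge c_2\,a(t-1)(1-a(t))-2\epsilon .$$

Let $\eta'=\min(\eta,1)/4$, and choose $2\epsilon\le\min(h_0/4,\ c_2h_0\eta'/4)$. Then $a\ge3h_0/4$ on $[0,1]$. After time one, as long as $a$ has stayed above $h_0/2$, we have $\dot a\ge c_2h_0\eta'/4$ wherever $a\le1-\eta'$. So $a$ never falls to $h_0/2$. It reaches $1-\eta'$ within a time that does not depend on $\delta$, and it stays at or above that level.

Finally, each child $v$ of $z$ satisfies
$$\tfrac d{dt}\mathbf Es_v\ge\mathbf Es_z-\epsilon-\mathbf Es_v .$$
Averaging over the children gives the bound on $\phi_z$ after a further bounded time. ∎

### B. The Users Who Receive the Broadcast

Let $\nu_\delta$ have density $\omega_o/\bar\omega$ with respect to $\mathbf P$. By Lemma 2, $\bar\omega$ is comparable to $\lambda$, and $\delta^\beta=o(\bar\omega)$. In particular, (5) gives $|\dot x_\delta|\le C\lambda$.

We check the hypotheses of Lemma 4 with $K=0$. By (6) and (1), the events $\{d_o\le M\}$ and $\{\delta d_o>\eta\}$ both have $\nu_\delta$-probability $O(\delta^\beta/\bar\omega)$, which tends to zero.

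Next, fix $k$. Let $\mathcal E$ be the event that the fraction of neighbors with degree $k$ differs from $P(D^*=k)$ by more than $\eta$. Given $d_o=d$ and the degree of any one neighbor, $\mathcal E$ has probability at most $C_\eta/d$. As in (6), it follows that
$$\mathbf E[\omega_o;\mathcal E\mid d_o=d]\le C_\eta\delta^\beta d^{-\beta}.$$
Hence $\nu_\delta(\mathcal E)\to0$, and Lemma 4 applies.

Neighbors of small degree carry a vanishing share of $W_o$ under $\nu_\delta$. Indeed,
$$\mathbf E\Big[\omega_o\sum_{z\sim o}\frac{d_z}{W_o}\mathbf 1\{d_z<M/\delta\}\Big]\le\delta\,E[D^*;D^*<M/\delta]=O(\delta^\beta)=o(\bar\omega).$$
Together with Lemma 5, this shows that
$$\Theta=\sum_{z\sim o}\frac{d_z}{W_o}(2-s_z-\phi_z)$$
tends to zero in $L^1(\nu_\delta)$, uniformly over times $t\ge L$.

Put
$$p=\frac{\delta u_{11}W_o}{d_o+\delta u_{11}W_o}=\frac{u_{11}\omega_o}{1-\omega_o+u_{11}\omega_o}.$$
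Both $\sum_z(f_z-1)$ and $\sum_z(f_z-1)s_z$ lie within $\delta W_o\Theta$ of $\delta u_{11}W_o$. Also $F_o\ge u_-(d_o+\delta W_o)$. Thus (5) yields
$$|\pi_o-\phi_o-p(1-\phi_o)|\le C\omega_o\Theta.\tag{18}$$

### C. The Limit Equation

Take a sequence as in (7), and pass to the limit of Lemma 4 jointly with $\omega_o$. Let $\bar s$ and $\bar\phi$ be the averages over $[0,T]$ of the means of $s$ and $\phi$, conditioned on the limit of $\omega_o$. By (18), $s$ has drift $p+(1-p)\phi-s$. Hence
$$\bar s=p+(1-p)\bar\phi+O(1/T).$$

For $K=0$, the system (3) is the backward equation of simple random walk on a branch, absorbed at the hub. Let $\sigma$ be the absorption time of this walk started from $y$. With expectations taken over the branch and the walk,
$$\phi(r)=E[s(r-\sigma);\sigma\le r]+E[m_{Y_r}(0);\sigma>r].$$
We have $m(0)\in\mathcal M_x$, and $|Y_r|\to\infty$ on $\{\sigma=\infty\}$. The second term therefore tends to $qx$ as $r\to\infty$, uniformly in $m(0)$. Hence
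$$\bar\phi=(1-q)\bar s+qx+o_T(1),$$
where $o_T(1)$ is bounded by a deterministic function of $T$ that tends to zero. Solving the two equations gives
$$1-\bar\phi=\frac{q(1-x)}{q+(1-q)p}+o_T(1).$$

The ratio $p/\omega_o$ extends to a continuous function of $\omega_o\in[0,1]$. By (5) and (18),
$$\frac{x_\delta(t+T)-x_\delta(t)}T=(1-x)\,\mathbf E\frac{qp}{q+(1-q)p}+\bar\omega\,\big(o(1)+o_T(1)\big).$$
The expectation on the right equals $\Lambda(u_{11},q)$, which is asymptotic to $c_*\lambda$ by Lemma 2. This proves (7) with $R(x)=c_*(1-x)$. ∎

## Appendix F: Proof of Theorem 4

Let $s^0$ be the neutral process in which $z$ passes its strategy to each neighbor at rate $1/d_z$. Start it from i.i.d. Bernoulli$(x_0)$ strategies that agree with $s(0)$ at all users of degree at most $1/\alpha$. Then every $s^0_v(t)$ has mean $x_0$.

The two processes transmit along a directed edge $z\to v$ at rates that differ by
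$$\frac{|f_z-\bar f|}{\bar f\,d_z}\le\delta\bar k .$$
Couple their transmissions maximally, and put $Z=\sum_v\mathbf 1\{s_v\ne s_v^0\}/d_v$.

If both processes used the neutral transmissions, $Z$ would have zero drift, because the weight $1/(d_vd_z)$ is symmetric in $v$ and $z$. The difference in rates adds at most $\sum_v\sum_{z\sim v}\delta\bar k/d_v=\delta\bar kN$ to the drift. Since $Z(0)\le\alpha N$, we obtain
$$EZ(t)\le N(\alpha+\delta\bar kt).$$
By the Cauchy–Schwarz inequality, the processes differ on a fraction of at most $(\bar kZ/N)^{1/2}$ of the users. Taking expectations and using Jensen's inequality proves the theorem. ∎
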